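\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Near-optimal synchronization selects a hub as the master in triangle-free networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An oscillator network with a given interaction topology can be made maximally synchronizable with any of its nodes as the master. We ask which of these equally good networks appears when the link weights are drawn uniformly at random and conditioned to be within $\epsilon$ of the optimum, for a bounded convex stability region and $\epsilon\to0$. For every connected triangle-free topology with $n$ nodes, $m$ links, and maximum degree $\Delta\ge3$, we prove that the fraction of such weights is asymptotically proportional to $\epsilon^{2m+n-2-\Delta}$. In the limit the master has degree $\Delta$, and the surviving links are exactly those on shortest paths leaving it. If a master with no input is imposed in advance, we obtain the corresponding law for every connected topology, and it again favors the largest degree. Otherwise triangles can destroy the hierarchy: on the complete topology, with a strictly convex stability region, no master emerges.
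\end{abstract}

\maketitle

Much of what is known about the influence of network structure on synchronization rests on the master stability analysis of Pecora and Carroll~\cite{pecora}, in which the structure enters only through the eigenvalues of the coupling matrix. This analysis made it possible to enhance synchronizability by weighting and directing links~\cite{mzk,hwang}, and eventually to maximize it. Nishikawa and Motter~\cite{nm,nmlong} showed that the maximum is attained when all nonzero eigenvalues coincide. On any connected topology this can be arranged by a hierarchy, in which a master oscillator reaches every node, there are no feedback loops, and all other nodes receive the same total input.

The optimum is highly degenerate. Any node can be the master, usually of many different hierarchies, and Ref.~\cite{nm} points out that hubs, against intuition, enjoy no advantage. Later work has constructed optimal networks with a prescribed number of unweighted links~\cite{landscape,lu} and classified those supported on a chain~\cite{dieci}. It has also distinguished optimal networks by their Jordan structure, which governs transients and sensitivity to perturbations~\cite{ravoori,nsm,fish}. Networks that synchronize well have been sampled numerically with the topology free to change~\cite{yanagita,brede}, and dominant hubs were seen to form~\cite{brede}. To our knowledge, however, the following question has not been raised: \textit{If the weights on a fixed topology are random, except that they must be nearly optimal, which node is the master, and which hierarchy does it head?}

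The question matters for the suggestion that real networks have evolved toward synchronizability~\cite{nm}. A noisy process of adaptation does not end on an exact optimum. It explores the weights that perform well enough, and so favors the optima that are surrounded by the largest volume of such weights. Selection of this kind is familiar as order by disorder in magnets~\cite{villain} and from singular models in statistics~\cite{watanabe}. In our problem the volume cannot be found from a Hessian, because the eigenvalues are not differentiable at a non-diagonalizable optimum.

Here we compute this volume asymptotically for triangle-free topologies, which include trees, square and honeycomb lattices, and all bipartite networks. We show that the degeneracy is lifted, and that \emph{the master is a node of largest degree} with probability tending to one. If that degree is at least three, the limiting hierarchy is given by the \emph{breadth-first layers} around the master, and we determine the order of magnitude of every weight. We then treat arbitrary connected topologies under the additional requirement that one node receive no input. Finally, we use the complete topology to show that without either restriction there may be no hierarchy at all.

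Consider $n\ge3$ identical oscillators governed by
\begin{equation}
\dot{\mathbf x}_i=\mathbf F(\mathbf x_i)-\sigma\sum_{j=1}^nL_{ij}\mathbf H(\mathbf x_j).
\end{equation}
The topology is a connected simple graph with $m$ links, degrees $k_i$, and maximum degree $\Delta$. Each link $\{i,j\}$ carries two weights $W_{ij},W_{ji}\ge0$, where $W_{ij}$ is the input to $i$ from $j$; all other weights are zero. We have $L_{ij}=-W_{ij}$ for $i\neq j$, and $L_{ii}=\sum_jW_{ij}$ is the input strength of node $i$. The eigenvalues of $L$ are $0,\lambda_2,\ldots,\lambda_n$. Since a common factor can be absorbed in $\sigma$, we impose $\sum_{i,j}W_{ij}=n-1$, so that $\lambda_2,\ldots,\lambda_n$ have mean one. Let $P$ be the uniform distribution on this simplex of weights. We call the node with the least input strength the \emph{master}. Ties and vanishing weights on links have probability zero and will be ignored.

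The condition for stable synchronization is that $\sigma\lambda_2,\ldots,\sigma\lambda_n$ lie in the stability region $\mathcal R\subset\mathbb C$~\cite{pecora,nm}, which is symmetric about the real axis. We assume that $\mathcal R$ is open, bounded, and convex, and that it meets the real axis in $(\alpha_1,\alpha_2)$ with $\alpha_1>0$. The stable values of $\sigma$ form an interval $(\sigma_{\min},\sigma_{\max})$, and we measure the loss of synchronizability by
\begin{equation}
\delta=\ln\frac{\alpha_2}{\alpha_1}-\ln\frac{\sigma_{\max}}{\sigma_{\min}},
\end{equation}
with $\delta=\infty$ if the interval is empty. Throughout, $\epsilon>0$ is small and all limits are for $\epsilon\to0$. The constants $C$ and those in $O(\cdot)$ depend only on the topology and on $\mathcal R$.

We need two properties of $\delta$. The region $\mathcal R$ lies in the strip $\alpha_1<\re\alpha<\alpha_2$, and averaging over the eigenvalues gives $\alpha_1\le\sigma_{\min}$ and $\sigma_{\max}\le\alpha_2$. Hence $\delta\ge0$ and $e^{-\delta}\le\alpha_1/\sigma_{\min}\le\re\lambda_i\le\alpha_2/\sigma_{\max}\le e^\delta$, so that
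\begin{equation}
\delta\le\epsilon\ \Longrightarrow\ \re\lambda_i=1+O(\epsilon),\quad i\ge2.
\label{D1}
\end{equation}
By convexity, the left and right boundaries of $\mathcal R$ are, to first order in $\im\alpha$, of the form $\re\alpha=\alpha_1+\gamma_1|\im\alpha|$ and $\re\alpha=\alpha_2-\gamma_2|\im\alpha|$, with $\gamma_1,\gamma_2\ge0$. Therefore, if $\lambda_i=1-\epsilon z_i+o(\epsilon)$ up to a common positive factor, then
\begin{align}
\delta/\epsilon\to\omega(z)={}&\max_i\,(\re z_i+\gamma_1|\im z_i|)\nonumber\\
&-\min_i\,(\re z_i-\gamma_2|\im z_i|).
\label{D2}
\end{align}
The function $\omega$ is continuous and positively homogeneous of degree one. For a matrix $N$ we write $\omega(N)$ for its value on the eigenvalues of $N$.

Our main result is the following. \textit{Let the topology be triangle-free. If $k_r\ge3$, there is a constant $0<A_r<\infty$ such that}
\begin{equation}
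\begin{gathered}
P(\delta\le\epsilon,\ r\text{ is the master})\sim A_r\,\epsilon^{\kappa_r},\\
\kappa_r=2m+n-2-k_r .
\end{gathered}
\label{main}
\end{equation}
\textit{Conditioned on this event, and with $h_i$ denoting the distance from $r$ to $i$, the rescaled link weights}
\begin{equation}
\frac{W_{ij}}{\epsilon^{\,1+h_j-h_i}}\quad(i\ne r),\qquad\frac{W_{rj}}{\epsilon}
\label{weights}
\end{equation}
\textit{converge jointly in distribution to finite, strictly positive random variables. If $k_r\le2$, the probability in Eq.~\eqref{main} is $o(\epsilon^{2m+n-5})$.}

For $\Delta\ge3$, summing over $r$ shows that $P(\delta\le\epsilon)$ is asymptotically proportional to $\epsilon^{2m+n-2-\Delta}$ and that only nodes of degree $\Delta$ contribute. Among nodes of degree at least three, each additional link multiplies the odds of being the master by a factor of order $1/\epsilon$.

The proof starts with a comparison between $M=I-L$ and the symmetric matrix $S$ defined by $S_{ii}=M_{ii}$ and $S_{ij}=\sqrt{W_{ij}W_{ji}}$ for $i\ne j$. (This symmetrization is classical~\cite{schwenk}, and traces of low powers were used for exactly optimal chains in Ref.~\cite{dieci}.) The eigenvalues $s_i$ of $S$ are at most one, because
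\[
v^T(I-S)v=\sum_{\{i,j\}}\big(\sqrt{W_{ij}}\,v_i-\sqrt{W_{ji}}\,v_j\big)^2\ge0 .
\]
In the absence of triangles, a closed walk of at most three steps crosses each link equally often in both directions. Thus $\tr S^2=\tr M^2$ and $\tr S^3=\tr M^3$. Writing $\mu_i$ and $\mu_i'$ for the real and imaginary parts of $1-\lambda_i$, and subtracting these identities, we obtain
\begin{equation}
\sum_{i=1}^ns_i^2(1-s_i)+\sum_{i=2}^n\mu_i'^2(1-3\mu_i)=\sum_{i=2}^n\mu_i^2(1-\mu_i).
\end{equation}
If $\delta\le\epsilon$, then by Eq.~\eqref{D1} the right side is $O(\epsilon^2)$ and every term on the left is nonnegative. It follows that
\begin{equation}
\lambda_i=1+O(\epsilon),\quad i\ge2,
\label{cluster}
\end{equation}
and that each $s_i$ is either $O(\epsilon)$ or $1-O(\epsilon^2)$. Since $\tr S=1$, exactly one is of the second kind. So $S$ is within $O(\epsilon)$ of a projection of rank one, and its $2\times2$ minors are $O(\epsilon)$. The master $r$ has the largest diagonal entry, and hence
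\begin{equation}
S_{rr}S_{ij}=S_{ir}S_{rj}+O(\epsilon),\qquad 1/n\le S_{rr}\le1.
\label{minors}
\end{equation}

Let $E_{rq}$ be the event that $\delta\le\epsilon$, that $r$ is the master, and that $q$ is the neighbor of $r$ with the largest $S_{rq}$. Because no two neighbors of $r$ are linked, Eq.~\eqref{minors} has three consequences on $E_{rq}$. First, $S_{ij}=O(\epsilon)$ on every link not containing $r$. Second, $S_{ir}^2\le S_{ir}S_{rq}=O(\epsilon)$ for $i\ne r,q$, and therefore $S_{ii}=O(\epsilon)$ for these $i$. Third, $S_{qq}=S_{rq}^2/S_{rr}+O(\epsilon)$.

To convert these estimates into volumes, we change coordinates. Fix a spanning tree and, for the moment, drop the normalization of the weights. Positive weights have a unique representation
\begin{equation}
W_{ij}=\sqrt{w_e}\,\exp(\theta_{ij}+\phi_j-\phi_i),\quad e=\{i,j\},
\label{gauge}
\end{equation}
in which $\phi_r=0$, $\theta_{ji}=-\theta_{ij}$, and $\theta$ vanishes on the tree. This leaves one variable $\theta_f$ for each of the $g=m-n+1$ links $f$ outside the tree; the $2\theta_f$ are the cycle affinities of Ref.~\cite{schnakenberg}. The map $(w,\psi)\mapsto(\sqrt w\,e^\psi,\sqrt w\,e^{-\psi})$ preserves area, so $dW=dw\,d\theta\,d\phi$.

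We now replace $\phi$ by the differences $u_i=L_{ii}-L_{rr}$, $i\ne r$. Given $w$ and $\theta$, a vector $\phi$ produces prescribed differences exactly when $(e^{\phi_i})$ is an eigenvector of the matrix with link entries $\sqrt{w_e}\,e^{\theta_{ij}}$ and diagonal entries $-u_i$, where $u_r=0$. By the Perron--Frobenius theorem, $\phi\mapsto u$ is therefore a bijection of $\mathbb R^{n-1}$. Since $\partial L_{ii}/\partial\phi_j=-L_{ij}$, its Jacobian matrix represents $-L$ acting on vectors modulo constants. Thus
\begin{equation}
dW=\frac{dw\,d\theta\,du}{\lambda_2\cdots\lambda_n}.
\label{jacobian}
\end{equation}

Fix a node $p\ne r,q$ and set $a=u_p$. On $E_{rq}$ we have $a=S_{rr}+O(\epsilon)$. Wherever $a>0$, define $\xi_i$ for $i\ne r$ and $\beta_e$ by
\begin{equation}
u_i=a(1-\epsilon\xi_i),\qquad
w_e=\begin{cases}a^2\epsilon\,\beta_e,&r\in e,\\ a^2\epsilon^2\beta_e,&r\notin e,\end{cases}
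\label{scaled}
\end{equation}
so that $\xi_p=0$. Multiplying all weights by a constant changes only $a$. Hence $y=(\xi,\beta,\theta)$, ranging over all of $\mathbb R^{n-2}\times(0,\infty)^m\times\mathbb R^g$, parametrizes the normalized weights with $a>0$. We have $dw\,du=\epsilon^{\kappa_r}a^{2m+n-2}da\,d\beta\,d\xi$, and the denominator in Eq.~\eqref{jacobian} scales as $a^{n-1}$. We integrate over $a$ within the solid simplex $\sum W_{ij}\le n-1$ and divide by its volume $(n-1)^{2m}/(2m)!$. The result is
\begin{equation}
dP=A_0\,\epsilon^{\kappa_r}J\,dy,\qquad J=\frac{a^{2m+n-1}}{\lambda_2\cdots\lambda_n},
\label{density}
\end{equation}
where $A_0=(2m-1)!/(n-1)^{2m}$, and $a$ and $\lambda_i$ again refer to the normalized weights.

On $E_{rq}$ we have $J\le C$ by Eq.~\eqref{cluster}. With $t=\beta_{rq}$, we also have $t\le C/\epsilon$, and the three consequences of Eq.~\eqref{minors} become
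\begin{equation}
\begin{gathered}
\beta_e\le C\ \ (r\notin e),\qquad\beta_{ri}\le\min(t,C/t)\ \ (i\ne q),\\
|\xi_i|\le C\ \ (i\ne q),\qquad|\xi_q-t|\le C.
\end{gathered}
\label{box}
\end{equation}
Let $K_{ii}=\xi_i$ for $i\ne r$, let $K_{ij}=\sqrt{\beta_e}\,e^{\theta_{ij}}$ on links, and let the other entries be zero. By Eq.~\eqref{gauge}, $(L_{pp}I-L)/a$ is diagonally similar to
\begin{equation}
Y=\begin{pmatrix}1&\sqrt\epsilon\,K_{r\bullet}\\ \sqrt\epsilon\,K_{\bullet r}&\epsilon K'\end{pmatrix},
\label{Y}
\end{equation}
where node $r$ is listed first and $K'$ is the block of $K$ on the remaining nodes.

The bounds~\eqref{box} say nothing about $\theta$. This is the delicate point, because large contributions from different loops may cancel in the characteristic polynomial. We show that such cancellations occupy little volume. (For a tree there is no $\theta$, and this step and the factors involving $g$ below are omitted.)

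Fix $\xi$ and $\beta$ obeying Eq.~\eqref{box}, and let $\Theta$ be the set of $\theta$ for which $E_{rq}$ holds. For $\theta\in\Theta$, one eigenvalue of $Y$ is $O(1)$ and the others are $O(\epsilon)$. The sum $D_\ell$ of the principal $\ell\times\ell$ minors of $Y$ therefore satisfies
\begin{equation}
|D_\ell|\le C\epsilon^{\ell-1}\quad\text{on }\Theta.
\label{Dl}
\end{equation}
Each term of $D_\ell$ is a product over node-disjoint directed cycles. Its cycles of length at least three form a circulation, and the term depends on $\theta$ through $e^{\nu\cdot\theta}$, where $\nu\in\{-1,0,1\}^g$ lists the values of this circulation outside the tree. These values determine the circulation. So the factor $e^{\pm\theta_f}$ arises exactly when the only such cycle is the cycle $\Gamma_f$ that $f$ closes in the tree, suitably oriented.

Let $\ell$ be the length of $\Gamma_f$ and put $b_f=\prod_{e\in\Gamma_f}\sqrt{\beta_e}$. If $\Gamma_f$ passes through $r$, the coefficients of $e^{\pm\theta_f}$ in $D_\ell$ have modulus $\epsilon^{\ell-1}b_f$, and we set $Q_f=D_\ell/\epsilon^{\ell-1}$. Otherwise, their coefficients in $D_{\ell+1}$ have modulus $\epsilon^\ell b_f\sum_{i\notin\Gamma_f}Y_{ii}$, and we set $Q_f=D_{\ell+1}/\epsilon^\ell$. The last sum is at least $1/2$, since $Y_{rr}=1$ and all $\xi_i\ge-C$. In either case, $|Q_f|\le C$ on $\Theta$ by Eq.~\eqref{Dl}, while the coefficients of $e^{\theta_f}$ and $e^{-\theta_f}$ in $Q_f$ have modulus at least $b/2$, where $b=\prod_e\min(1,\beta_e)^{1/2}$.

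We now use the inequality of Brudnyi and Ganzburg~\cite{bg}. It states that if $Q$ is a real polynomial of degree at most $d$, $\mathcal B\subset\mathbb R^g$ is a convex body, and $\mathcal E\subset\mathcal B$ has volume $|\mathcal E|>0$, then
\begin{equation}
\sup_{\mathcal B}|Q|\le\big(4g|\mathcal B|/|\mathcal E|\big)^{d}\,\sup_{\mathcal E}|Q|.
\label{remez}
\end{equation}
Take a cube $\vartheta+[0,1]^g$ with $\vartheta\in\mathbb Z^g$, and choose $f$ with $|\vartheta_f|=\|\vartheta\|$, the maximum norm. In the variables $\zeta_l=e^{\theta_l-\vartheta_l}\in[1,e]$, the product $Q=\zeta_1\cdots\zeta_gQ_f$ is a polynomial of degree at most $2g$. One of its coefficients has modulus at least $be^{\|\vartheta\|}/2$. Since all norms on such polynomials are equivalent, its supremum on $[1,e]^g$ is at least $be^{\|\vartheta\|}/C$. By Eq.~\eqref{remez}, the part of $\Theta$ in the cube has volume at most $C(be^{\|\vartheta\|})^{-1/(2g)}$. Summing over cubes and using $b^{-1/(2g)}\le b^{-1/2}$, we find for every $T\ge0$
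\begin{equation}
\big|\Theta\cap\{\|\theta\|\ge T\}\big|\le Ce^{-T/(4g)}\prod_e\min(1,\beta_e)^{-1/4}.
\label{theta}
\end{equation}

Integrating this bound over the region~\eqref{box} gives
\begin{equation}
P(E_{rq},\,\|\theta\|\ge T,\,t\ge T')\le C\epsilon^{\kappa_r}e^{-T/(4g)}\!\int_{T'}^{C/\epsilon}\!\!G(t)\,dt,
\label{tail}
\end{equation}
where $G(t)=t^{-1/4}$ for $t\le1$ and $G(t)=t^{-3(k_r-1)/4}$ for $t\ge1$. Taking $T=T'=0$, we obtain $P(E_{rq})=O(\epsilon^{2m+n-4})$ for $k_r=1$ and $O(\epsilon^{2m+n-17/4})$ for $k_r=2$, which proves the assertion about these degrees. For $k_r\ge3$, the function $G$ is integrable on $(0,\infty)$. The contribution to $P(E_{rq})/\epsilon^{\kappa_r}$ from outside a large bounded set of $y$ is then small, uniformly in $\epsilon$. In particular, networks led jointly by two adjacent nodes, which have $t$ of order $1/\epsilon$ and can be exactly optimal~\cite{dieci}, are negligible.

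It remains to let $\epsilon\to0$ at fixed $y$. Taking the Schur complement of the first entry in Eq.~\eqref{Y}, we get
\begin{equation}
\begin{gathered}
\epsilon^{1-n}\det(\epsilon zI-Y)\to-\det(zI-N),\\
N=K'-K_{\bullet r}K_{r\bullet},
\end{gathered}
\end{equation}
locally uniformly in $z$. Hence $n-1$ eigenvalues of $Y$ are $\epsilon z_i+o(\epsilon)$, where the $z_i$ are the eigenvalues of $N$. By the trace, the remaining one is $\rho=1+O(\epsilon)$, and it is the Perron eigenvalue. Since $L$ is similar to $a(\rho I-Y)$, the normalization forces $a\to1$ and $J\to1$, and Eq.~\eqref{D2} gives $\delta/\epsilon\to\omega(N)$. Moreover, $r$ is the master for small $\epsilon$, by Eq.~\eqref{scaled}.

The set where $\omega(N)=1$ has volume zero. Indeed, multiplying $\xi$ and the $\beta_{ri}$ by $s>0$, and the other $\beta_e$ by $s^2$, multiplies $N$ by $s$, so each orbit of this dilation meets the set at most once. The indicator of $E_{rq}$ thus converges almost everywhere to that of
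\begin{equation}
\Omega_{rq}=\{y:\ \omega(N)\le1,\ \beta_{rq}=\max\nolimits_i\beta_{ri}\}.
\end{equation}
This set has positive volume, since $N$ is small when $\|\theta\|\le1$ and $\xi$, $\beta$ are small. For $k_r\ge3$, we apply bounded convergence to Eq.~\eqref{density} on bounded sets of $y$ and use Eq.~\eqref{tail} outside them. This shows that $|\Omega_{rq}|$ is finite and proves Eq.~\eqref{main} with
\begin{equation}
A_r=A_0\sum_q|\Omega_{rq}|.
\end{equation}
It also shows that the law of $y$ given $E_{rq}$ converges in total variation to the uniform law on $\Omega_{rq}$.

The weights are recovered as $W_{ij}=aY_{ij}v_j/v_i$, where $v_i=e^{\phi_i}$ is the Perron vector of $Y$ with $v_r=1$. Its other components form the vector $\sqrt\epsilon\,(\rho I-\epsilon K')^{-1}K_{\bullet r}$. When the inverse is expanded in powers of $\epsilon$, the leading terms come from shortest paths out of $r$. Thus $v_i=\epsilon^{h_i-1/2}[Z_i+o(1)]$ for $i\ne r$, where
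\begin{equation}
Z_r=1,\qquad Z_i=\sum_{j:\,h_j=h_i-1}K_{ij}Z_j>0 .
\label{Z}
\end{equation}
At fixed $y$, the ratios in Eq.~\eqref{weights} therefore tend to $K_{ij}Z_j/Z_i$ and $\beta_{rj}$, respectively. Together with the convergence of the law of $y$, this completes the proof.

The selection of a node of largest degree extends to the two remaining triangle-free cases, which have $\Delta=2$. For a ring it is trivial. For a chain, the end nodes contribute $O(\epsilon^{2m+n-4})$, and an interior node $r$ with neighbors $q$ and $i$ has $\kappa_r=2m+n-4$. The set $\Omega_{rq}$ contains all $y$ with $t\ge1$ for which $t\beta_{ri}$, $\xi_q-t$, and the remaining coordinates are sufficiently small. Its volume diverges as $\int dt/t$, so interior nodes dominate by Fatou's lemma.

We next allow triangles, but impose a master in the strict sense of Ref.~\cite{nm}. Let $P_r$ be the uniform distribution on the normalized weights with $W_{rj}=0$ for all $j$, and let $c_r$ be the number of components left when $r$ is deleted. \textit{For every connected topology and every node $r$, there is a constant $0<B_r<\infty$ such that}
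\begin{equation}
P_r(\delta\le\epsilon)\sim B_r\,\epsilon^{2m+n-2-2k_r}\,[\ln(1/\epsilon)]^{k_r-c_r}.
\label{pinned}
\end{equation}
Consequently, if $r$ is drawn uniformly and the weights are drawn from $P_r$, then conditioning on $\delta\le\epsilon$ makes $r$ a node of largest degree with probability tending to one, whatever the topology.

To prove Eq.~\eqref{pinned}, let $M'$ be $M$ with row and column $r$ deleted. Its eigenvalues are $1-\lambda_2,\ldots,1-\lambda_n$. We use Eq.~\eqref{gauge} on the links avoiding $r$, with a spanning tree in each component and with $\phi=0$ at one neighbor of $r$ in each component. Setting $M'_{ii}=\epsilon\xi_i$ and $w_e=\epsilon^2\beta_e$, we see that $M'$ is diagonally similar to $\epsilon K'$ and that the normalization reads $\sum_i\xi_i=0$. Computing $\tr M'^2$ in two ways gives
\[
\epsilon^2\Big(\sum_i\xi_i^2+2\sum_e\beta_e\Big)+\sum_i\mu_i'^2=\sum_i\mu_i^2 .
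\]
So $\delta\le\epsilon$ implies that $\xi$, $\beta$, and the spectrum of $K'$ are bounded. Equation~\eqref{theta} follows as before, with $g$ now the number of independent cycles avoiding $r$ and with $Q_f$ the sum of the principal $\ell\times\ell$ minors of $K'$.

Let $V$ be the set of neighbors of $r$, and $U$ the set of all other nodes except $r$. We replace the variables $W_{jr}$ ($j\in V$) and $\phi_i$ ($i\in U$) by the diagonal entries of $M'$. The Jacobian matrix is block triangular, with determinant $\pm\det L_{UU}$. The substitution is one-to-one because $v_i=e^{\phi_i}$ satisfies
\begin{equation}
(I-\epsilon K_{UU})\,v_U=\epsilon K_{UV}\,v_V,
\label{dirichlet}
\end{equation}
and the matrix on the left is similar to the nonsingular $M$-matrix $L_{UU}$. For $j\in V$ we write $\phi_j=\tau_j\ln\epsilon$, which leaves $k_r-c_r$ free variables $\tau_j$. Then
\begin{equation}
dP_r\propto\epsilon^{2(m-k_r)+n-2}\,[\ln(1/\epsilon)]^{k_r-c_r}\,\frac{dy\,d\tau}{\det L_{UU}}
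\end{equation}
on the set of $(y,\tau)$ that yield positive weights, with a constant of proportionality independent of $\epsilon$.

For a matrix with nonnegative off-diagonal entries, passing to a principal submatrix cannot increase the largest real part of an eigenvalue. Applied to $M'$, this gives $\det L_{UU}\ge1-O(\epsilon)$ when $\delta\le\epsilon$. Also, $W_{ij},W_{ji}\le n$ implies $|\phi_i-\phi_j|\le\ln(n/\sqrt{w_e})$ on tree links, so that $\|\tau\|\le C(1+\sum_e|\ln\beta_e|)$. Powers of these logarithms are integrable against the right side of Eq.~\eqref{theta}. Large $\theta$ is therefore negligible uniformly in $\epsilon$, and dominated convergence applies to bounded $\theta$.

At fixed $(y,\tau)$ we have $\det L_{UU}\to1$ and $\delta/\epsilon\to\omega(K')$, and the solution of Eq.~\eqref{dirichlet} is positive for small $\epsilon$. The only remaining constraint is the positivity of $W_{jr}=[(I-\epsilon K')v]_j/v_j$ for $j\in V$. Expanding the solution of Eq.~\eqref{dirichlet} in paths, we find
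\begin{equation}
W_{jr}=1+O(\epsilon)-\sum_{l\in V,\ l\ne j}[Z_{jl}+o(1)]\,\epsilon^{d_{jl}+\tau_l-\tau_j}.
\end{equation}
Here $Z_{jl}>0$, and $d_{jl}$ is the length of the shortest path from $l$ to $j$ with all interior nodes in $U$; the term is absent if there is no such path. Up to a null set, the constraint thus tends to $|\tau_j-\tau_l|<d_{jl}$ for all these pairs. This polytope contains a neighborhood of the origin. It is bounded, because such paths chain together all the neighbors of $r$ in a component. Equation~\eqref{pinned} follows, with $B_r$ proportional to the volume of the polytope times that of $\{y:\omega(K')\le1\}$. The latter volume is finite and positive, and the set $\omega(K')=1$ is null, by the same arguments as for $\Omega_{rq}$.

When triangles are present and no master is imposed, the outcome can be entirely different. \textit{If all pairs of nodes are linked and $\mathcal R$ is strictly convex, then for all small $\epsilon$ and all $\eta>0$,}
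\begin{equation}
P\big(\min\nolimits_{i\ne j}W_{ij}<\eta\ \big|\ \delta\le\epsilon\big)\le C\eta .
\label{complete}
\end{equation}
Every link then stays active in both directions, and no input strength tends to zero.

To see this, let $X$ be the matrix of $L-I$ acting on vectors modulo constants. The affine map $W\mapsto X$ sends the hyperplane $\sum W_{ij}=n-1$ onto the traceless matrices of order $n-1$. The event $\delta\le\epsilon$ says that the $n-2$ free coefficients of the characteristic polynomial of $X$ lie in a certain set $\mathcal D_\epsilon$ of positive volume. This set shrinks to the origin: the points $\sigma_{\min}\lambda_i$ lie in the closure of $\mathcal R$ and their real parts tend to $\alpha_1$, so strict convexity gives $\lambda_i\to1$. Near the uniform coupling $W_{ij}=1/n$ there are positive weights for which $X$ is a small nonzero multiple of a single nilpotent Jordan block. At that point the map to the coefficients has full rank, as one sees by perturbing $X$ to companion form. Hence $P(\delta\le\epsilon)\ge|\mathcal D_\epsilon|/C$.

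For the upper bound, we recall that the joint eigenvalue density of a real matrix with independent standard Gaussian entries is, for each number of real eigenvalues, a bounded function times the modulus of the Vandermonde determinant~\cite{lehmann,edelman}. Up to a constant, this modulus is the Jacobian from roots to coefficients, so the coefficients have a bounded density. It follows that, within a fixed bounded set, the traceless $X$ with coefficients in $\mathcal D_\epsilon$ have volume at most $C|\mathcal D_\epsilon|$. (Apply the density bound to $X+sI$ with $0\le s\le1$, whose coefficients fill a volume of at most $(n-1)|\mathcal D_\epsilon|$.) The weights sharing a given $X$ are related by $W_{ij}\mapsto W_{ij}+o_j$ with $\sum_jo_j=0$, so those with some $W_{ij}<\eta$ occupy a volume at most $C\eta$ in each fiber. The joint probability is thus at most $C\eta|\mathcal D_\epsilon|$, which gives Eq.~\eqref{complete}.

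Physically, the advantage of hubs in Eq.~\eqref{main} is a matter of resonance. In a hierarchy, all followers contribute the same eigenvalue, and tuning their input strengths costs a factor $\epsilon^{n-2}$ in probability. Reciprocal coupling between two followers splits this eigenvalue by an amount of order $\sqrt{W_{ij}W_{ji}}$, so each such link costs $\epsilon^2$. The master contributes the eigenvalue zero and is off resonance. Reciprocal coupling to it shifts the spectrum only by an amount of order $W_{ir}W_{ri}$, and costs $\epsilon$. The most probable master is the one that removes the largest number of links from resonance.

For $\Delta\ge3$, Eq.~\eqref{weights} also identifies the hierarchy on a triangle-free topology. Links leading away from the master have weights of order one, links within a layer have order $\epsilon$, and links leading back have order $\epsilon^2$, except for those entering the master, which have order $\epsilon$. By Eq.~\eqref{Z}, the limiting inputs of each follower add up to one. The sufficient conditions of Ref.~\cite{nm} are therefore satisfied in the limit with probability one. The limit is not an oriented spanning tree, however, unless all shortest paths from the master are unique. Nor does it have to be the optimum with the smallest Jordan blocks. Its largest block has size $\max_ih_i$, which can be reduced whenever the hub is not a center of the topology.

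These conclusions depend little on how near-optimality is enforced. The proofs of Eqs.~\eqref{main}, \eqref{weights}, and \eqref{pinned} used only Eq.~\eqref{D1} and the existence of a continuous homogeneous limit in Eq.~\eqref{D2}. They apply equally if $\delta$ is the logarithm of the eigenratio $\max_{i\ge2}\re\lambda_i/\min_{i\ge2}\re\lambda_i$, or of the coupling cost~\cite{nmlong} divided by its minimum. The exponents and the selection of a hub are unchanged if the uniform law is multiplied by a density bounded above and away from zero. A Gibbs weight $e^{-\delta/T}$ leads to the same limiting network as $T\to0$, because it is a mixture of the conditions $\delta\le\epsilon$ that concentrates at small $\epsilon$.

Our results suggest a sharper test of whether a sparse network has been shaped by synchronizability. Beyond a scarcity of feedback loops, one should look for a leading hub and for the ratios $1:\epsilon:\epsilon^2$ among the forward, lateral, and backward couplings of its followers. Two problems must be solved before such a test can be applied widely. Our limits are taken at fixed topology, and we have not determined how small $\epsilon$ must be as the network grows. It also remains open which topologies with triangles produce a master spontaneously and which behave like the complete one.

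\end{document}
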